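# THE ACTIVE SET PARAMETER AND THE WORST-CASE RATE OF THE PRIMAL-DUAL ALGORITHM FOR BILATERALLY CONSTRAINED BOUNDARY CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual active set algorithm for Neumann boundary control with bilateral bounds depends on the control cost $\alpha$ and on a parameter $\sigma$. We study its relative error $R_n$ after $n$ steps, in the worst case over bounds, desired controls and starting sets. For $\sigma\le\alpha/2$ the algorithm can cycle. For $\sigma>\alpha/2$ suppose that $R_n\to0$, which holds for fixed $\sigma/\alpha$ and large $\alpha$. Then $R_n=((2T+o(1))/n)^n$ if $\sigma=\alpha$, where $\alpha T$ is the squared Hilbert-Schmidt norm of the control-to-state map. For every other $\sigma$ the exponent is halved: $R_n=(\Theta(1)/n)^{n/2}$. If $\sigma\ne\alpha$ and the bounds touch inside the control boundary, then Q-superlinear convergence fails for a suitable desired control. For $l$ discrete controls, a diagonal control mass matrix and large $\alpha$, the algorithm needs at most $2l$ steps. For $\sigma>\alpha$ this number is attained under a positivity condition.

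## 1. Introduction

In this paper we determine how fast the primal-dual active set algorithm converges, in the worst case, for the problem

$$\text{minimize}\quad \frac12\int_\Omega (y-z_d)^2dx+\frac\alpha2\int_{\Gamma_1}(u-u_d)^2ds,\tag{1.1a}$$

$$\text{subject to}\quad -\Delta y+cy=g\ \text{in }\Omega,\quad \frac{\partial y}{\partial n}=u\ \text{on }\Gamma_1,\quad y=0\ \text{on }\Gamma_2,\tag{1.1b}$$

$$\text{and}\quad a\le u\le b\ \text{ a.e. on }\Gamma_1.\tag{1.1c}$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain, $\Gamma_1\neq\emptyset$ is a smooth, relatively open part of $\partial\Omega$, and $\Gamma_2=\partial\Omega\setminus\Gamma_1$ has positive measure. We fix $\alpha>0$, $0\le c\in L^\infty(\Omega)$ and $z_d,g\in L^2(\Omega)$. By *data* we mean $a,b,u_d\in L^\infty(\Gamma_1)$ with $a<b$ a.e.

The algorithm was introduced for one bound by Bergounioux, Ito and Kunisch [1] and extended to (1.1) by Hintermüller [3]. It predicts the active sets from $u+\sigma^{-1}\lambda$, where $\lambda$ is the multiplier of (1.1c) and $\sigma>0$ is chosen by the user. In [3], weak convergence of the controls and finite termination after discretization are proved under conditions which force $\sigma>\alpha$. No rate is given.

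Later work identified the algorithm as a semismooth Newton method with locally Q-superlinear convergence; see [4], and [7] for two bounds. Orders of convergence and mesh independence were obtained under strict complementarity conditions [5, 6, 13]. Global convergence is known for large $\alpha$ [8] and, with a line search, for all $\alpha$ [6, 14]. In function space the semismoothness argument relies on the choice $\sigma=\alpha$, which removes $u$ from the argument of the projection. With one bound this choice is harmless, because $\sigma$ affects only the first step; see, e.g., [9, §3]. We show that with two bounds it changes the rate.

Let $S:L^2(\Gamma_1)\to L^2(\Omega)$ be the solution operator of (1.1b) for $g=0$. Put

$$T=\frac{|S|^2_{\rm HS}}\alpha,\qquad R_n=\sup\frac{|u^n-u^*|_{L^2(\Gamma_1)}}{|u^0-u^*|_{L^2(\Gamma_1)}},$$

where $u^*$ is the optimal control and the supremum extends over all data and all initial active sets with $u^0\ne u^*$. For $\sigma\le\alpha/2$ there are cycles, whatever the size of $\alpha$. For $\sigma>\alpha/2$ assume that $R_n\to0$. We verify this assumption on a parameter range that contains the one of [3]. Then

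$$\lim_{n\to\infty} nR_n^{1/n}=2T\qquad\text{if }\sigma=\alpha,\tag{1.2}$$

$$0<\liminf_{n\to\infty} nR_n^{2/n}\le\limsup_{n\to\infty} nR_n^{2/n}<\infty\qquad\text{if }\sigma\ne\alpha.\tag{1.3}$$

For $\sigma>\alpha$ both limits in (1.3) lie between $2T(\sigma-\alpha)/(2\sigma-\alpha)$ and $2T(\sigma-\alpha)/\sigma$. Thus any deviation of $\sigma$ from $\alpha$ asymptotically doubles the worst-case number of iterations. The upper bounds need no strict complementarity. The lower bounds hold on every domain as above and for every $\alpha$.

The loss arises at points where $b-a$ is small, and in the examples behind (1.3) the smallest gap shrinks as $n$ grows. The effect also occurs for fixed bounds which touch, such as those of [3, Example 6.4]. For such bounds and $\sigma\neq\alpha$ we find $u_d$ for which convergence is not Q-superlinear. If $\sigma>2\alpha$, the error can even increase at every second step.

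Our upper bounds use the distribution of the distance to the kinks of the projection, an idea found in [11, 13]. We assume no decay of this distribution and use only its total mass. Bounds of a similar form are known for conjugate gradients with compact perturbations of the identity [15] and for Newton's method in one variable [10]. We are not aware of earlier results on the constant in (1.2) or on the change of exponent in (1.3).

In §2 we describe the kernel of $S$, and in §3 we derive pointwise estimates for one step. The upper bounds are proved in §4 and the lower bounds in §5. Section 6 counts the steps of the finite-dimensional algorithm, and §7 contains conclusions.

## 2. Preliminaries

We write $(\cdot,\cdot)_\Omega$, $|\cdot|_\Omega$ and $|\cdot|_{\Gamma_1}$ for $L^2$-inner products and norms. For functions, bars without a subscript denote the pointwise modulus, and pointwise statements hold almost everywhere. Let $B=\alpha^{-1/2}S$, and let $\theta$ be the square of its operator norm.

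**Lemma 2.1.** *There are a bounded continuous function $\kappa:\Gamma_1\to(0,\infty)$ and a continuous family of unit vectors $\psi_x\in L^2(\Omega)$, $x\in\Gamma_1$, such that*

$$(B^*f)(x)=\kappa(x)(\psi_x,f)_\Omega\quad\text{and}\quad(\psi_x,\psi_{x'})_\Omega>0$$

*for all $f\in L^2(\Omega)$ and $x,x'\in\Gamma_1$.*

*Proof.* See Appendix A. □

Let $\nu$ be the measure with density $\kappa^2$ on $\Gamma_1$, and write $\tilde v=v/\kappa$ for functions $v$ on $\Gamma_1$. Then $\nu$ has no atoms, and

$$Bv=\int_{\Gamma_1}\tilde v(x)\psi_x\,d\nu(x),\qquad \nu(\Gamma_1)=T.\tag{2.1}$$

For a control $u$ with state $y$ put $w=u_d+\alpha^{-1}S^*(z_d-y)$ and $\lambda=\alpha(w-u)$. By [3, Theorem 2.3], $u^*$ is optimal if and only if it is the pointwise projection of the corresponding function $w^*$ onto $[a,b]$.

Any $w^*\in L^\infty(\Gamma_1)$ can occur. Indeed, define $u^*$ by projection, let $y^*$ be its state, and set $u_d=w^*-\alpha^{-1}S^*(z_d-y^*)$. In examples we may therefore prescribe $a$, $b$ and $w^*$.

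## 3. The algorithm

A partition $\Gamma_1=\mathcal A^n_a\cup\mathcal A^n_b\cup\mathcal I^n$ determines a unique iterate through

$$u^n=a\ \text{on }\mathcal A_a^n,\qquad u^n=b\ \text{on }\mathcal A_b^n,\qquad u^n=w^n\ \text{on }\mathcal I^n .$$

We say that a point has *status* $a$, $b$ or $I$ at step $n$, respectively. With $z^n=u^n+\sigma^{-1}\lambda^n$, Algorithm AS of [3] takes

$$\mathcal A_a^{n+1}=\{z^n<a\},\qquad \mathcal A_b^{n+1}=\{z^n>b\},\qquad \mathcal I^{n+1}=\{a\le z^n\le b\}.$$

We allow any measurable partition at step $0$ and ignore the stopping rule. Put $s=\sigma/\alpha$ and $\ell=b-a$. Since $z^n=u^n+(w^n-u^n)/s$, the update is the following. In all cases not listed the new status is $I$.

| status at step $n$ | new status $a$ if | new status $b$ if |
|---|---|---|
| $I$ | $w^n<a$ | $w^n>b$ |
| $a$ | $w^n<a$ | $w^n>a+s\ell$ |
| $b$ | $w^n<b-s\ell$ | $w^n>b$ |

Define the errors

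$$v^n=u^n-u^*,\qquad e^n=w^n-w^*=-B^*Bv^n,\qquad \eta_n=|Bv^n|_\Omega=\alpha^{-1/2}|y^n-y^*|_\Omega .$$

Let the *residual* $r^n$ be $a-u^*$, $b-u^*$ or $w^*-u^*$ at points of status $a$, $b$ or $I$, respectively. Then

$$v^n=\chi_{\mathcal I^n}e^n+r^n,\qquad (\mathrm{id}+B\chi_{\mathcal I^n}B^*)Bv^n=Br^n.\tag{3.1}$$

Hence $\eta_n\le|Br^n|_\Omega$. Together with Lemma 2.1 this gives

$$|\tilde e^n|\le\eta_n\le\int_{\Gamma_1}|\tilde r^n|\,d\nu,\tag{3.2}$$

$$|e^n|_{\Gamma_1}\le\sqrt\theta\,\eta_n\le\theta|r^n|_{\Gamma_1},\qquad |v^n|_{\Gamma_1}\le(1+\theta)|r^n|_{\Gamma_1}.\tag{3.3}$$

The projection of $z^*=u^*+(w^*-u^*)/s$ onto $[a,b]$ is $u^*$. So $|r^{n+1}|\le|z^n-z^*|$ on the new active sets, while $|r^{n+1}|=s\operatorname{dist}(z^*,[a,b])\le s|z^n-z^*|$ on $\mathcal I^{n+1}$. Therefore

$$|r^{n+1}|\le\max\{1,s\}\,\big|(1-s^{-1})v^n+s^{-1}e^n\big|.\tag{3.4}$$

In particular $R_1<\infty$. Every iterate is an admissible starting point, so all $R_n$ are finite.

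The next lemma shows that, for $s\ne1$, the residual can depend on the error of two steps before. Let $m=\min\{|w^*-a|,|w^*-b|\}$, and set

$$(c_1,c_2)=\begin{cases}(1,\ 1-1/s)&\text{if }s\ge1,\\[2pt] \big(\tfrac2{2s-1},\ \tfrac{1-s}{2s-1}\big)&\text{if }\tfrac12<s<1,\end{cases}\qquad L=c_1+c_2 .$$

**Lemma 3.1.** *Let $s>1/2$ and $n\ge1$. At almost every point,*

$$|r^{n+1}|\le c_1|e^n|\qquad\text{or}\qquad |r^{n+1}|=m\le c_1|e^n|+c_2|e^{n-1}|.$$

*Proof.* Call an update *regular* if it agrees with the first row of the table. If a regular update gives an active status, then $r^{n+1}$ is the difference of the projections of $w^n$ and $w^*$. If it gives status $I$, then $w^n\in[a,b]$ and $|r^{n+1}|=\operatorname{dist}(w^*,[a,b])$. In both cases $|r^{n+1}|\le|e^n|$.

Up to interchanging the two bounds, there are two irregular updates.

(i) $s>1$, the status passes from $b$ to $I$, and $b-s\ell\le w^n<a$. Status $b$ at step $n$ implies $w^{n-1}>b$. If $w^*\ge a$, then $|r^{n+1}|=(w^*-b)_+\le|e^n|$. Otherwise $|r^{n+1}|=m=a-w^*$, and

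$$e^n\ge m-(s-1)\ell,\qquad e^{n-1}>m+\ell .$$

Hence $sm<e^n+(s-1)e^{n-1}$.

(ii) $s<1$, the status passes from $b$ to $a$, and $a\le w^n<a+(1-s)\ell$. Status $b$ at step $n$ implies $w^{n-1}>a+s\ell$. If $w^*\le a$, then $r^{n+1}=0$. If $w^*>a+\ell/2$, then $|e^n|>(s-\frac12)\ell\ge(s-\frac12)|r^{n+1}|$. Otherwise $|r^{n+1}|=m=w^*-a$, and

$$e^n<(1-s)\ell-m,\qquad e^{n-1}>s\ell-m .$$

Hence $(2s-1)m<(1-s)e^{n-1}-se^n$. □

The points in case (i) and its mirror image form the set $\mathcal P^{n+1}$ of [3, (4.3)].

## 4. Convergence analysis

In this section $s>1/2$. The errors need not be monotone, so we work with $H_n=\sup_{k\ge n}\eta_k$.

**Lemma 4.1.** (i) *If $\theta L<1$, then $H_{n+2}\le\theta LH_n$ for all $n$, and $R_n\to0$.*

(ii) *If $R_n\to0$, there are $p\in\mathbb N$ and $K>0$, independent of the data and the start, such that for all $n\geq 0$*

$$H_{n+p}\le\tfrac12H_n,\qquad H_0\le K|v^0|_{\Gamma_1},\qquad|v^{n+2}|_{\Gamma_1}\le KH_n.\tag{4.1}$$

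*Proof.* Lemma 3.1 and (3.3) give $|r^{n+2}|_{\Gamma_1}\le\sqrt\theta L\max\{\eta_n,\eta_{n+1}\}$. Hence

$$\eta_{n+2}\le\theta L\max\{\eta_n,\eta_{n+1}\},\qquad |v^{n+2}|_{\Gamma_1}\le(1+\theta)\sqrt\theta LH_n .$$

Moreover $\eta_k\le\sqrt\theta R_k|v^0|_{\Gamma_1}$ for all $k$. These estimates prove (i) and the last two inequalities in (4.1). Restarting at step $n+2$ gives $\eta_{n+2+k}\le\theta(1+\theta)LR_kH_n$, which proves the first. □

The first condition in [3, (4.10)] forces $\sigma>\alpha$ and $\alpha>2C^2$, where $C$ is an upper bound for the norm of $S^*$. It therefore implies $L<2$ and $\theta<1/2$, so that $\theta L<1$.

Let $\mu$ be the sum of the images of $\nu$ under the three functions

$$|a-u^*|/\kappa,\qquad|b-u^*|/\kappa,\qquad|w^*-u^*|/\kappa,$$

and let $\mu_0$ be the image of $\nu$ under $m/\kappa$. We restrict both measures to $(0,\infty)$. At every point one of the three functions vanishes, and one equals $m/\kappa$. Hence $\mu$ has mass at most $2T$, $\mu_0$ has mass at most $T$, and $\mu_0\le\mu$. Put

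$$F(t)=\int_{(0,t]}t'\,d\mu(t'),\qquad F_0(t)=\int_{(0,t]}t'\,d\mu_0(t').$$

By (3.2), $|\tilde r^n|\le t$ implies $\eta_n\le F(t)$. Splitting the integral in (3.2) according to the alternatives in Lemma 3.1, we obtain for $i\ge0$

$$H_{i+2}\le F(c_1H_{i+1})+F_0(c_1H_{i+1}+c_2H_i).\tag{4.2}$$

Without splitting we obtain

$$H_{i+2}\le F(c_1H_{i+1}+c_2H_i)\le F(LH_i).\tag{4.3}$$

**Lemma 4.2.** *If $H_{n+p}\le H_n/2$ for all $n$, then for every $Q>0$*

$$\sum_{n:\,H_n>0}\frac{F(QH_n)}{H_n}\le4pQT.$$

*Proof.* Fix $t>0$. The indices with $QH_n\ge t$ form a finite initial segment. At its last index $t/H_n\le Q$, and this quotient is at least halved whenever $n$ decreases by $p$. Its sum over the segment is thus at most $2pQ$. Now integrate with respect to $\mu$. □

**Theorem 4.3.** *Suppose that $\sigma>\alpha/2$ and $R_n\to0$. Then*

$$\limsup_{n\to\infty}nR_n^{1/n}\le2T\quad\text{if }\sigma=\alpha,\qquad \limsup_{n\to\infty}nR_n^{2/n}\le2c_2T\quad\text{if }\sigma\ne\alpha.$$

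*Proof.* By (4.1) it suffices to bound $H_n/H_0$ uniformly in the data and the start, and we may assume $H_n>0$. Fix $\delta\in(0,1/4)$ and let $n_0=4pLT/\delta$. Call an index $i\le n$ *good* if $F(LH_i)\le\delta H_i$. By Lemma 4.2, at most $n_0$ indices are not good. We shall use the inequality

$$x\le\zeta\exp\big(x/(\mathrm e\zeta)\big)\qquad(x\ge0,\ \zeta>0),\tag{4.4}$$

where $\mathrm e=\exp(1)$.

(i) Let $s=1$, so that $c_1=L=1$ and $c_2=0$. For $i\ge1$, (4.3) gives

$$H_{i+1}\le F(H_i)\le F(H_{i+1})+H_i\,\mu\big((H_{i+1},H_i]\big).$$

These intervals are disjoint. Hence the ratios $H_{i+1}/H_i$ with $i+1$ good have sum at most $\Sigma=2T/(1-\delta)$. The other ratios are at most $1$. For large $n$, (4.4) with $\zeta=\Sigma/(\mathrm en)\le1$ yields

$$H_n/H_0\le\zeta^{\,n-1-n_0}\mathrm e^n=(\Sigma/n)^n\,n^{O(1)}.$$

Now let $\delta\to0$.

(ii) Let $s\ne1$. We descend from the index $n$ until we reach $0$ or $1$. From $i+2$ we make a *single move* to $i+1$ if $H_{i+1}>\delta H_i$, and a *double move* to $i$ otherwise.

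For a single move, (4.3) gives

$$H_{i+2}/H_{i+1}\le F(LH_{i+1}/\delta)/H_{i+1}.$$

By Lemma 4.2 these ratios have sum at most $n_0$.

For a double move let $J_i=(LH_{i+2},LH_i]$. From (4.2) and $F_0\le F$ we get

$$H_{i+2}\le2F(LH_{i+2})+H_i\big[c_1\delta\,\mu(J_i)+(c_1\delta+c_2)\mu_0(J_i)\big].$$

The intervals $J_i$ of different double moves are disjoint. Hence the ratios $H_{i+2}/H_i$ of the double moves with $i+2$ good have sum at most

$$\Sigma=\frac{(c_2+3c_1\delta)T}{1-2\delta}.$$

Suppose there are $j$ single moves and $k$ such double moves. Then $j+2k\ge n-1-2n_0$. Let $\zeta^2=2\Sigma/(\mathrm en)$, which is at most $1$ for large $n$. We apply (4.4) with $\zeta$ to the single moves and with $\zeta^2$ to these double moves, and bound the remaining ratios by $1$. This gives

$$\frac{H_n}{H_0}\le\zeta^{\,n-1-2n_0}\exp\Big(\frac{n_0}{\mathrm e\zeta}+\frac n2\Big)=\Big(\frac{2\Sigma}n\Big)^{n/2}\exp\big(O(\sqrt n)\big).$$

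The implied constant does not depend on the data or the start. Let $\delta\to0$. □

**Remark 4.4.** An irregular update at a step $n\ge1$ requires $|w^n-w^{n-1}|>\min\{1,2s-1\}\ell$. Suppose that $\eta_n\to0$, and that either $\sigma=\alpha$ or $\operatorname{essinf}(b-a)>0$. Then all updates are eventually regular, and $\eta_{n+1}\le F(\eta_n)\le\mu((0,\eta_n])\,\eta_n$. This recovers Q-superlinear convergence of the states.

## 5. Lower bounds

In this section $\alpha>0$ is arbitrary. For $D,D'\subset\Gamma_1$ put

$$k(D,D')=\inf\{(\psi_x,\psi_{x'})_\Omega\mid x\in D,\ x'\in D'\}.$$

Let $Z\subset\Gamma_1$ be compact with $\nu(Z)>0$. By Lemma 2.1, $\gamma=k(Z,Z)$ is positive. Throughout, $0<\omega\le\gamma/6$.

Each example uses disjoint sets $D_j\subset Z$ of positive measure. Outside these sets we take any bounds, put $w^*=a-K_0\kappa$, and start with status $a$. These points keep status $a$ and residual zero as long as $\eta_n<K_0$. The bounds on $\eta_n$ below do not depend on $K_0$. We choose $K_0$ larger than these bounds and disregard these points from now on.

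**Lemma 5.1.** *Let $D\subset Z$ and $\varepsilon\in\{\pm1\}$. Suppose that $\varepsilon r^n\le0$ on $D$, and that*

$$P=\int_D|\tilde r^n|\,d\nu>0,\qquad\int_{\Gamma_1\setminus D}|\tilde r^n|\,d\nu\le\omega P,\qquad\nu(\mathcal I^n)\le\omega .$$

*Then $\gamma P/2\le\eta_n\le2P$, and on every $D'\subset Z$*

$$\varepsilon\tilde e^n\ge(k(D,D')-3\omega)P\ge\gamma P/2.$$

*Proof.* By (2.1), (3.1) and (3.2),

$$\Big|Bv^n-\int_D\tilde r^n(x)\psi_x\,d\nu(x)\Big|_\Omega\le\omega P+\omega\eta_n .$$

Hence $\eta_n\le(1+\omega)P/(1-\omega)\le2P$, and the right-hand side is at most $3\omega P$. The remaining claims follow from $\tilde e^n(x)=-(\psi_x,Bv^n)_\Omega$. □

The first construction is for $\sigma=\alpha$. Each set is misclassified twice, at two different scales, which produces the factor $2$ in (1.2).

Let $D_0,\dots,D_{M-1}$, $M\ge2$, satisfy $\nu(D_j)\le\omega/2$. Put $W_{2j-2}=W_{2j+1}=D_j$ and $W_{2M-2}=D_{M-1}$. Thus $W_0,W_1,\ldots$ is the sequence $D_1,D_0,D_2,D_1,D_3,D_2,\ldots$. Let $\rho_{-2}=\rho_0=1$ and

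$$\rho_{n+1}=(1-\omega)\big(k(W_n,W_{n+1})-3\omega\big)\nu(W_n)\rho_n,\qquad0\le n\le2M-2.\tag{5.1}$$

**Lemma 5.2.** *For $s=1$ there are data and a start such that $|\tilde r^0|\le1$ and $\eta_n\ge\frac\gamma2\nu(W_n)\rho_n$ for $0\le n\le2M-3$.*

*Proof.* Let $\varepsilon_j=(-1)^j$. On $D_j$ take $w^*=0$, and let the two bounds be

$$\varepsilon_j\kappa\rho_{2j+1}\quad(\text{the near bound}),\qquad\varepsilon_j\kappa(\rho_{2j+1}+\rho_{2j-2})\quad(\text{the far bound}).$$

The scaled residual $\tilde r^n$ is $0$ at the near bound, $\varepsilon_j\rho_{2j-2}$ at the far bound, and $-\varepsilon_j\rho_{2j+1}$ in status $I$. The new status is near if $\varepsilon_j\tilde e^n<\rho_{2j+1}$, far if $\varepsilon_j\tilde e^n>\rho_{2j+1}+\rho_{2j-2}$, and $I$ otherwise.

Start with $D_1$ far and all other sets near. We claim that at step $n\le 2M-3$ the set $D_j$ is

- active if $n<2j-2$,
- far if $n=2j-2$,
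- inactive if $n=2j+1$,
- near otherwise.

Assume the claim at step $n$, and let $P=\nu(W_n)\rho_n$. By (5.1), $\rho_{n+1}\le P$ and $\rho_{i+1}\le\omega\rho_i/2$ for $i\ge0$. Hence the integral of $|\tilde r^n|$ outside $W_n$ is at most $\frac\omega2\sum_{i>n}\rho_i\le\omega P$. Since $\mathcal I^n\subset W_n$, Lemma 5.1 applies with $D=W_n$. It gives the asserted bound on $\eta_n$. It also shows that $\tilde e^n$ has the sign $\varepsilon_{\lfloor n/2\rfloor}$ on $Z$, and that

$$2\rho_{n+2}\le\omega P<|\tilde e^n|\le\omega\rho_n\ \text{ on }Z,\qquad|\tilde e^n|>(1+\omega)\rho_{n+1}\ \text{ on }W_{n+1}.$$

Note that $\rho_{2j+1}+\rho_{2j-2}\le(1+\omega)\rho_{2j-2}$. There are five cases for $D_j$.

(i) If $n<2j-3$, then $|\tilde e^n|>2\rho_{2j-2}$, and $D_j$ remains active.

(ii) If $n=2j-3$, then $D_j=W_{n+1}$ and the sign is $\varepsilon_j$. So $D_j$ becomes far.

(iii) If $n=2j-2$ or $n=2j-1$, the sign is $-\varepsilon_j$. So the new status is near.

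(iv) If $n=2j$, then $D_j=W_{n+1}$ and $\rho_{2j+1}<\varepsilon_j\tilde e^n<\rho_{2j-2}$. So $D_j$ becomes inactive.

(v) If $n\ge2j+1$, then $|\tilde e^n|<\rho_{2j+1}$, and the new status is near.

This completes the induction. □

The second construction is for $s>1/2$, $s\ne1$. Here a point can need two updates to reach its correct status, even if $w^n$ is already exact. Fix

$$0<q<q^*:=\frac{|\sigma-\alpha|}{\min\{\sigma,\alpha\}}.$$

Let $(t_a,t_b)=(q,1+q)$ if $s>1$, and $(t_a,t_b)=(-q,1)$ if $s<1$. Put

$$t_+=t_a+s(t_b-t_a),\qquad t_-=t_b-s(t_b-t_a),\qquad\beta=\min\{1,\ q/t_+,\ 1/|t_-|\}.$$

We have $t_+>0$ in both cases, $t_-<0$ if $s>1$, and $t_->0$ if $s<1$. We require in addition that

$$2\omega\max\{1,q\}<\min\{|t_a|,t_b,t_+,|t_-|\}.\tag{5.2}$$

**Lemma 5.3.** *Let $D_0,D_1,\ldots$ be a finite or infinite family with $\nu(D_j)\le\omega/2$. If $s<1$, assume also $\sum_j\nu(D_j)\le\omega$. Suppose that on $D_j$*

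$$a=w^*+t_a\kappa\varphi,\qquad b=w^*+t_b\kappa\varphi,\qquad\varphi_j/2\le\varphi\le\varphi_j,$$

*with a function $\varphi$ and constants $\varphi_j>0$. Put $P_j=\int_{D_j}\varphi\,d\nu$, and assume*

$$\varphi_i<\beta\big(k(D_j,D_i)-3\omega\big)P_j\qquad\text{for all }i>j.\tag{5.3}$$

*If all sets start with status $b$, then for every index $j$ of the family*

$$\tfrac\gamma2P_j\le\eta_{2j}\le2P_j,\qquad\tfrac\gamma2qP_j\le\eta_{2j+1}\le2qP_j .$$

*Proof.* On the sets $D_j$ the update compares $\tilde e^n$ with $t_a\varphi$, $t_b\varphi$ and $t_\pm\varphi$. For $\tilde e^n=0$ it acts by

$$b\to I\to a\to a\quad\text{if }s>1,\qquad b\to a\to I\to I\quad\text{if }s<1.\tag{5.4}$$

In each chain call the second status *intermediate* and the third *final*. The scaled residual is $\varphi$ in status $b$, $-q\varphi$ in the intermediate status, and $0$ in the final status. We claim that the statuses are as follows.

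| | $D_i$, $i<j$ | $D_j$ | $D_i$, $i>j$ |
|---|---|---|---|
| step $2j$ | final | $b$ | $b$ |
| step $2j+1$ | final | intermediate | $a$ |

By (5.3), $\varphi_{j+1}<P_j\le\omega\varphi_j/2$. Thus the $\varphi_j$ decrease, $P_{j+1}\le\omega P_j/2$, and $\sum_{i>j}P_i\le\omega P_j$. In either row $\nu(\mathcal I^n)\le\omega$. So Lemma 5.1 applies with $D=D_j$, and with $P=P_j$ or $P=qP_j$, respectively. This gives the bounds on $\eta_n$. It remains to check that each row produces the next.

On $D_i$ with $i\le j$ we have, in either row,

$$|\tilde e^n|\le2\max\{1,q\}P_j\le2\omega\max\{1,q\}\varphi .$$

By (5.2), these sets are updated according to (5.4). On $D_i$ with $i>j$, Lemma 5.1 and (5.3) give

$$\tilde e^{2j}<-|t_-|\varphi,\qquad\tilde e^{2j+1}>t_+\varphi .$$

So these sets jump from $b$ to $a$ and back to $b$. □

**Theorem 5.4.** *For every $\alpha>0$ the following assertions hold.*

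(i) *If $\sigma\le\alpha/2$, the algorithm has a cycle of length two for suitable data, and $R_n\ge1$ for all $n$.*

(ii) *If $\alpha/2<\sigma<\alpha$, then $\liminf nR_n^{2/n}>0$.*

(iii) *If $\sigma=\alpha$, then $\liminf nR_n^{1/n}\ge2T$.*

(iv) *If $\sigma>\alpha$, then $\liminf nR_n^{2/n}\ge2T(\sigma-\alpha)/(2\sigma-\alpha)$.*

*Proof.* (i) On one set $D_0$ take $w^*=0$ and $b=-a=\kappa$. In status $b$ we have $v^n=\kappa\chi_{D_0}$, and hence $w^n<0\le b-s\ell$ on $D_0$. The new status is $a$. By symmetry it then returns to $b$.

In the remaining examples $|\tilde r^0|\le1$ and $\mathcal I^0=\emptyset$. Therefore $|v^0|_{\Gamma_1}\le\sqrt T$ and

$$R_n\ge\eta_n/\sqrt{\theta T}.\tag{5.5}$$

(ii) Fix $q$, and fix $\omega\le\nu(Z)$ satisfying (5.2). Take $M\ge2$ sets of measure $\omega/M$. Let $\varphi=\varphi_j$ on $D_j$, with $\varphi_0=1$ and $\varphi_{j+1}=\beta\gamma P_j/4$. Then (5.3) holds. Lemma 5.3 and (5.5), applied with $n\in\{2M-2,2M-1\}$, give $\liminf nR_n^{2/n}\ge\beta\gamma\omega/2$.

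For (iii) and (iv), fix $\delta\in(0,1)$. By uniform continuity, $Z$ can be split into finitely many cells $Z_1,\dots,Z_J$ with $k(Z_i,Z_i)\ge1-\delta$. For large $M$ put

$$h=\nu(Z)/(M+J),\qquad\omega=2h.$$

Since $\sum_i\lfloor\nu(Z_i)/h\rfloor\ge M$, there are disjoint sets $D_0,\dots,D_{M-1}$ of measure $h$, each contained in one cell. We number them cell by cell.

(iii) In (5.1) we have $k(W_n,W_{n+1})\ge1-\delta$ for all but at most $3J$ indices. For the exceptional indices, $k(W_n,W_{n+1})-3\omega\ge\gamma/2$. Hence

$$\rho_n\ge(\gamma/2)^{3J}\big((1-2h)(1-\delta-6h)h\big)^n.$$

Apply Lemma 5.2 and (5.5) with $n\in\{2M-4,2M-3\}$. Since $nh\to2\nu(Z)$, we obtain $\liminf nR_n^{1/n}\ge2(1-\delta)\nu(Z)$. Now let $\delta\to0$ and $\nu(Z)\to T$.

(iv) Let $\varphi=\varphi_j$ on $D_j$, with $\varphi_0=1$ and

$$\varphi_{j+1}=(1-\delta)\beta\big(k(D_j,D_{j+1})-3\omega\big)h\varphi_j .$$

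Then (5.3) holds for $i=j+1$. For $i\ge j+2$ it follows from $\varphi_i\le\beta h\varphi_{j+1}\le\beta hP_j$ and $h<\gamma/2$. Condition (5.2) holds for large $M$. Moreover,

$$\varphi_j\ge(\gamma/2)^J\big((1-\delta)\beta(1-\delta-6h)h\big)^j.$$

Lemma 5.3 and (5.5), applied with $n\in\{2M-2,2M-1\}$, give $\liminf nR_n^{2/n}\ge2(1-\delta)^2\beta\nu(Z)$. Thus the lower limit is at least $2\beta T$. Finally let $q\uparrow s-1$. Then $t_-\to0$ and $t_+\to2s-1$, so that $\beta\to(s-1)/(2s-1)$. □

Theorems 4.3 and 5.4 together give the main result. The statement on iteration counts follows by taking logarithms.

**Corollary 5.5.** *Suppose that $\sigma>\alpha/2$ and $R_n\to0$, which holds if $\theta L<1$. Then (1.2) and (1.3) hold. Let $N(\epsilon)$ be the least $n$ such that $R_k\le\epsilon$ for all $k\ge n$. As $\epsilon\to0$,*

$$N(\epsilon)\sim\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\quad\text{if }\sigma=\alpha,\qquad N(\epsilon)\sim\frac{2\log(1/\epsilon)}{\log\log(1/\epsilon)}\quad\text{if }\sigma\ne\alpha.$$

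**Remark 5.6.** The additional hypotheses of [3] do not improve the exponent. Each example above has $w^*\ne a,b$ everywhere, so it is strictly complementary, and it can be chosen with $\operatorname{essinf}(b-a)>0$. In (iv), $\mathcal P^n$ is nonempty only for $n=2j+1$, when it equals $D_j$. On this set $|u^n-u^{n-1}|\le(1+q)(b-a)$. Choose $q$ so small that $(s-1)(1+q)^2<s$. Then the iterate-dependent condition

$$(\sigma-\alpha)|u^n-u^{n-1}|^2_{\mathcal P^n}\le\sigma|b-a|^2_{\mathcal P^n}$$

of [3, (4.10)] holds at every step, and the lower bound persists with the constant $2\beta T>0$.

We next consider prescribed bounds.

**Theorem 5.7.** *Let $\sigma>\alpha/2$, $\sigma\ne\alpha$, and $0<q<q^*$. Let $a<b$ be bounds with $\operatorname{essinf}_Z(b-a)=0$ for some compact $Z\subset\Gamma_1$. Then there are $u_d\in L^\infty(\Gamma_1)$ and a start such that $u^n\to u^*$ in $L^2(\Gamma_1)$ and*

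$$\lim_{j\to\infty}\frac{|u^{2j+1}-u^*|_{\Gamma_1}}{|u^{2j}-u^*|_{\Gamma_1}}=\lim_{j\to\infty}\frac{|y^{2j+1}-y^*|_\Omega}{|y^{2j}-y^*|_\Omega}=q.$$

*In particular, convergence is not Q-superlinear. For $\sigma>2\alpha$ one can take $q>1$.*

*Proof.* Fix $\omega$ satisfying (5.2), and let $\varphi=(b-a)/((t_b-t_a)\kappa)$ on $Z$. This function is positive and has essential infimum zero. Hence $\{x\in Z\mid t/2<\varphi(x)\le t\}$ has positive measure for arbitrarily small $t$. We can therefore choose successively $\varphi_j$ and $D_j\subset\{\varphi_j/2<\varphi\le\varphi_j\}$ with

$$0<\nu(D_j)\le2^{-j-1}\omega,\qquad\varphi_{j+1}<\beta\gamma P_j/2 .$$

These sets are disjoint. Put $w^*=a-t_a\kappa\varphi$ on them. Then Lemma 5.3 applies. The residuals in its proof tend to zero, and so does $v^n$, by (3.3).

If $s<1$, then $\mathcal I^{2j+1}=\mathcal I^{2j}$ and $r^{2j+1}=-qr^{2j}$. By (3.1), $v^{2j+1}=-qv^{2j}$.

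If $s>1$, let $f_j=v^{2j+1}+qv^{2j}$. This function equals $e^{2j+1}$ on $D_j$, equals $q\kappa\varphi$ on $D_i$ for $i>j$, and vanishes elsewhere. Thus $|\tilde f_j|\le2qP_j$, and $f_j$ vanishes outside a set of $\nu$-measure at most $2^{-j}$. It follows that $|f_j|_{\Gamma_1}$ and $|Bf_j|_\Omega$ are $o(P_j)$. Since $\sqrt\theta\,|v^{2j}|_{\Gamma_1}\ge\eta_{2j}\ge\gamma P_j/2$, both limits equal $q$. □

The theorem applies, for instance, on the unit square with the bounds $a=\sin(8\pi x_1)$ and $b=2-\sin(8\pi x_1)$ of [3, Example 6.4]. Since one may restart at any iterate, the failure occurs arbitrarily close to the solution.

## 6. The finite-dimensional algorithm

Consider the discretization [3, (5.1)] with $l$ control unknowns and a diagonal control mass matrix $M_\Gamma$. We equip the discrete spaces with the inner products given by the mass matrices. In the active set test we use the multiplier scaled by $M_\Gamma^{-1}$, so that $\sigma$ corresponds to $\hat\sigma$ in [3, Remark 5.2].

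Let $S_h$ be the discrete control-to-state map, and assume that none of its columns vanishes. Let $\theta_h$ and $T_h$ be the largest eigenvalue and the trace of $\alpha^{-1}S_h^*S_h$. Then (2.1) holds on $\{1,\dots,l\}$, where $\psi_i$ is the normalized $i$th column and $\nu(\{i\})$ is the $i$th diagonal entry of $\alpha^{-1}S_h^*S_h$.

Sections 3 and 4 use neither positivity nor the absence of atoms. They therefore remain valid with $\theta_h$ and $T_h$. Let $N$ be the first index with $u^N=u^*$. The termination proof in [3] excludes repeated partitions, of which there are $3^l$. The following bound is linear in $l$.

**Theorem 6.1.** (i) *Let $s>1/2$ and $\theta_hL<1$, and put $p=2\lceil\log2/\log(1/(\theta_hL))\rceil$. For all data and all starts,*

$$N\le2l+4p\max\{1,s\}(L+3)T_h.\tag{6.1}$$

*In particular, for a fixed discretization and fixed $s$, we have $N\le2l$ when $\alpha$ is sufficiently large.*

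(ii) *Suppose that $l\ge2$ and that the columns of $S_h$ have pairwise positive inner products. Fix $s\ge1$. For all sufficiently large $\alpha$, the largest possible $N$ equals $2l$ if $s>1$, and lies between $2l-2$ and $2l$ if $s=1$.*

*Proof.* (i) Put $t_n=\max_i|\tilde r_i^n|$. For $n<N$ we have $t_n>0$ by (3.3). Label such an $n$ by a node at which the maximum is attained, together with its status. The label determines $t_n$. Each node has a status with residual zero, so there are at most $2l$ labels. Hence at most $2l$ indices are the last occurrence of their label.

Suppose that the label of $n$ occurs again at $n'>n$. If $n'=n+1$, the status of the node is unchanged. This update is regular, and so $t_n=t_{n+1}\le\eta_n$. For all $k\ge n+2$, Lemma 3.1 gives $t_k\le LH_n$. Thus $0<t_n\le LH_n$, whatever the value of $n'$.

By (3.1) and (3.4), it follows that $t_{n+1}\le QH_n$ with $Q=\max\{1,s\}(L+3)$. Hence $\eta_k\le F(t_k)\le F(QH_n)$ for all $k\ge n$, that is,

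$$F(QH_n)/H_n\ge1.$$

By Lemmas 4.1(i) and 4.2, at most $4pQT_h$ indices have this property. This proves (6.1). As $\alpha\to\infty$, both $\theta_h$ and $T_h$ tend to zero, and the last term of (6.1) becomes less than one.

(ii) The number $\gamma=\min_{i,j}(\psi_i,\psi_j)>0$ does not depend on $\alpha$, whereas $\nu(\{i\})\to0$ as $\alpha\to\infty$. For large $\alpha$ we may therefore take the $l$ nodes as the sets $D_j$. For $s>1$, Lemma 5.3 gives $\eta_n>0$ for $n\le2l-1$. For $s=1$, Lemma 5.2 gives $\eta_n>0$ for $n\le2l-3$. □

**Remark 6.2.** For conforming Galerkin states and piecewise constant controls, $T_h$ is bounded independently of the mesh. Indeed, $S_h$ is a restriction of $\iota\Pi_h\tau^*$. Here $\iota$ is the embedding of the energy space into $L^2(\Omega)$, $\tau$ is the trace map, and $\Pi_h$ is the Ritz projection. The $k$th singular values of $\iota$ and $\tau$ are $O(k^{-1/d})$ and $O(k^{-1/(2d-2)})$. Those of $S_h$ are therefore $O(k^{-7/12})$ uniformly in $h$, and this sequence is square summable.

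## 7. Conclusion

Whenever the bilateral algorithm converges uniformly in the data, it does so at a factorial rate, without strict complementarity. The worst-case rate is $((2T+o(1))/n)^n$ for $\sigma=\alpha$ and has half this exponent for every other $\sigma$. In the parameter range of [3], weak convergence can thus be strengthened to the rate $(O(1)/n)^{n/2}$, and this exponent cannot be improved. These results favor the choice $\sigma=\alpha$ when the bounds are close to each other or touch, provided that $\alpha$ is large enough for convergence. We have not determined the exact constant in (1.3), nor whether the limit there exists.

## Appendix A

*Proof of Lemma 2.1.* For $f\in L^2(\Omega)$, $S^*f$ is the trace on $\Gamma_1$ of the weak solution of

$$-\Delta\phi+c\phi=f\ \text{in }\Omega,\qquad\partial\phi/\partial n=0\ \text{on }\Gamma_1,\qquad\phi=0\ \text{on }\Gamma_2 .$$

We use three standard facts; see [2, 12].

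- Since $d\le3$, Stampacchia's estimate bounds $|\phi|_{L^\infty(\Omega)}$ by a multiple of $|f|_\Omega$.
- Near a compact $Z\subset\Gamma_1$, local $H^2$-regularity and Sobolev's embedding bound $|\phi|_{C^{0,1/2}(Z)}$ by a multiple of $|f|_\Omega$.
- If $f\ge0$, then $\phi\ge0$.

By the Riesz theorem, $(S^*f)(x)=(G_x,f)_\Omega$ with $G_x\ge0$, and $x\mapsto G_x\in L^2(\Omega)$ is bounded and continuous on $\Gamma_1$.

Choose a smooth $\phi$ supported near $x$ with $\partial\phi/\partial n=0$ and $\phi(x)=1$. Then $(G_x,-\Delta\phi+c\phi)_\Omega=1$, so $G_x\ne0$. Choosing instead $\phi\in C_c^\infty(\Omega)$ shows that $-\Delta G_x+cG_x=0$ in distributions. Thus $G_x\in H^2_{\rm loc}(\Omega)$, and Harnack's inequality gives $G_x>0$ throughout $\Omega$. The assertions follow with $\kappa(x)=\alpha^{-1/2}|G_x|_\Omega$ and $\psi_x=G_x/|G_x|_\Omega$. □
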